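\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\bj}{\mathbf j}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\w}{\widehat}
\DeclareMathOperator*{\argmax}{argmax}

\title{Sharp penalty conditions for the smooth test\\ for equality of copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smooth test of Ngounou Bakam and Pommeret compares $K$ copulas of dimension $p$ through at most $d$ copula coefficients, selected with a penalty $p_n$. Its chi-square null limit is known under the condition $d^{p+5}=o(p_n)$. We find the exact order of the penalty that is needed over all copulas, for every $d$ and every sample size $n$. When $d\le n^{p/2}$, this order is $d^{1/2}$ for $p=2$, $d^{1/3}\log d$ for $p=3$, and $d^{1-2/p}$ for $p\ge4$. With a diverging penalty of smaller order, there is a fixed copula at which a true null hypothesis is rejected with probability tending to one. For a bivariate class containing the Clayton, Gumbel and Student copulas, the exact order is $\log d$. For densities in $L^\nu$ with $\nu>2$, any diverging penalty allows $n^{p/2}$ coefficients, and for bounded densities it allows $n^p$. The test can then detect smooth alternatives at a polynomial rate.
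\end{abstract}

\tableofcontents

\section{Introduction and motivations}

A copula describes the dependence within a random vector separately from its margins. Deciding whether several populations share a copula is therefore a natural question when portfolios, cohorts or species are compared.

For one sample, goodness-of-fit procedures are reviewed in \cite{GRB}, and a minimax approach is given in \cite{GT}. For two samples, R\'emillard and Scaillet \cite{RS} compare empirical copulas, while Baringhaus and Gr\"ubel \cite{BG} compare pattern frequencies. Homogeneity of several copulas is treated by Quessy \cite{Q}. These comparison procedures are calibrated by resampling.

Ngounou Bakam and Pommeret \cite{NP} proposed a $K$-sample test with a chi-square calibration, in the line of Neyman's smooth tests \cite{N} and their data-driven version \cite{L}. It compares the Legendre coefficients of the copulas, estimated from ranks. A rule with penalty $p_n$ chooses how many of the first $d(n)$ coefficients enter the statistic. The main theorem of \cite{NP} says that, under the null, the rule asymptotically keeps a single coefficient, provided that
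\begin{equation}\label{old}
d(n)^{p+5}=o(p_n),
\end{equation}
where $p$ is the dimension. The chi-square limit follows from this. With the usual penalty $\log n$ and $p=2$, condition \eqref{old} allows $o((\log n)^{1/7})$ coefficients.

We know of no weaker condition for this test, and of no necessary one. In a recent smooth test of copula constancy, Huang and Song \cite{HS} restrict the largest Legendre degree $m$ by a condition which implies $m^{p+4}=o(\log n)$. Kallenberg and Ledwina \cite{KL} allow a small power of $n$, but their null hypothesis is independence, so that the copula is known under the null. Here it is unknown and may be singular.

In this paper we leave the test unchanged and replace \eqref{old} by a condition of optimal order. For $x\ge1$ put
\begin{equation}\label{psi}
\psi_2(x)=x^{1/2},\qquad \psi_3(x)=x^{1/3}\log(2x),\qquad \psi_p(x)=x^{1-2/p}\quad(p\ge4).
\end{equation}
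We prove that the conclusion of \cite{NP} holds, uniformly over all copulas, as soon as
\[
\psi_p\big(d(n)\wedge n^{p/2}\big)+d(n)/n=o(p_n).
\]
It fails for one explicit copula when $p_n$ diverges more slowly than the left-hand side. For $p=2$ and the penalty $\log n$, the necessary and sufficient condition is $d(n)=o((\log n)^2)$. Under integrability conditions on the copula density, and without any smoothness, $d(n)$ may be as large as $n^{p/2}$ or $n^p$.

The proof in \cite{NP} bounds each coefficient through the supremum norms of a Legendre polynomial and its derivative. We treat all coefficients together, as a linear form on a space of polynomials, and localize this form on the Chebyshev partition. The ingredients are classical. We use inequalities of Marcinkiewicz--Zygmund type \cite{LMN,MT}, proved by Gallagher's large sieve argument \cite{G}, a maximal function in the manner of Peetre \cite{P}, Jackson kernels \cite{DL}, and the linearization of rank statistics \cite{B}.

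Section 2 recalls the test. Section 3 contains the main results, for two samples, and Section 4 extends them to $K$ samples. Section 5 deals with power, Section 6 with standard families, and Section 7 with remaining questions. The proofs are in Appendix \ref{proofs}, paired samples in Appendix \ref{paired}, and the polynomial inequalities in Appendix \ref{legendre}.

\section{Notation and null hypotheses}

Fix $p\ge2$ and $K\ge2$. We observe $K$ independent samples. Sample $\ell$ consists of $n_\ell$ iid vectors of $\mathbb R^p$ with continuous margins and copula $C_\ell$. A copula is identified with its probability measure on $[0,1]^p$. We write $n=\min_\ell n_\ell$ and assume that $n\ge4$ and $\max_\ell n_\ell\le\Lambda n$ for a fixed $\Lambda$. Limits are taken along any sequence of such sizes with $n\to\infty$. The null hypothesis is
\[
H_0:\ C_1=\dots=C_K,
\]
and $C$ then denotes the common copula.

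Let $U^{(\ell)}_i\sim C_\ell$ be the $i$th observation of sample $\ell$ transformed by its marginal distribution functions. Let $\w U^{(\ell)}_i$ be its vector of coordinatewise ranks divided by $n_\ell$. Let $L_0,L_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and $L_\bj(u)=\prod_{r=1}^pL_{j_r}(u_r)$ for $\bj\in\mathbb N^p$. The copula coefficients and their estimators \cite{NP0} are
\[
\rho^{(\ell)}_\bj=\int L_\bj\,dC_\ell,\qquad
\w\rho^{(\ell)}_\bj=\frac1{n_\ell}\sum_{i=1}^{n_\ell}L_\bj(\w U^{(\ell)}_i).
\]
Only indices with at least two nonzero entries are informative. As in \cite{NP}, they are listed by increasing $\|\bj\|_1$, and lexicographically within each degree, starting from $(1,1,0,\dots,0)$. The first $k$ of them form the set $\cH(k)$. The number of those with $\|\bj\|_1\le m$ is
\[
h(m)=\binom{m+p}{p}-1-pm,
\]
which is of order $m^p$ for $m\ge2$.

For a pair $\ell<\ell'$, put $N=n_\ell n_{\ell'}/(n_\ell+n_{\ell'})$. Given an integer $d=d(n)\ge2$ and a penalty $p_n>0$, define
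\[
V_k^{(\ell,\ell')}=N\sum_{\bj\in\cH(k)}\big(\w\rho^{(\ell)}_\bj-\w\rho^{(\ell')}_\bj\big)^2,
\qquad
D^{(\ell,\ell')}=\min\argmax_{1\le k\le d}\big(V_k^{(\ell,\ell')}-kp_n\big).
\]
The superscript is omitted when the pair is clear. By definition,
\begin{equation}\label{event}
\{D>1\}=\{V_k-V_1>(k-1)p_n\text{ for some }2\le k\le d\}\subset\{V_D>p_n\}.
\end{equation}

The influence function of a polynomial $f$ at the copula $C$ is
\begin{equation}\label{infl}
\Xi_f(v)=f(v)-\int f\,dC+\sum_{r=1}^p\int\partial_rf(u)\,\big(\I\{v_r\le u_r\}-u_r\big)\,dC(u).
\end{equation}
Let $\sigma^2$ be the variance of $\Xi_f$ under $C$ for $f(u)=L_1(u_1)L_1(u_2)$. Let $\w\sigma_\ell^2$ be the same quantity with $C$ replaced everywhere by the empirical law of the $\w U_i^{(\ell)}$. Following \cite{NP}, the statistic is normalized by
\[
\w\sigma^2=(n_2\w\sigma_1^2+n_1\w\sigma_2^2)/(n_1+n_2).
\]
This estimator is bounded by an absolute constant. A ratio with denominator zero is read as $+\infty$.

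\section{Two-sample case}

We consider four settings for a copula $C$, with density $c$ when it has one. Each setting comes with a threshold $\Psi_n$.
\begin{description}
\item[(A1)] $C$ and $d$ are arbitrary, and $\Psi_n=\psi_p(d\wedge n^{p/2})+d/n$.
\item[(A2)] $p=2$, $c(u)\le B\{u_1(1-u_1)u_2(1-u_2)\}^{-1/2}$, $d\le n$, and $\Psi_n=\log d$.
\item[(A3)] $\|c\|_\nu\le B$ for some $\nu>2$, $d\le n^{p/2}$, and $\Psi_n=1$.
\item[(A4)] $c\le B$, $d\le n^p$, and $\Psi_n=1$.
\end{description}
Norms of functions refer to Lebesgue measure. We write $x\lesssim y$ if $x\le Ay$ for a constant $A$ depending only on $p,K,\Lambda$ and, where relevant, $B$ and $\nu$. We write $x\asymp y$ if $x\lesssim y\lesssim x$.

All our upper bounds come from the following maximal inequality.

\begin{proposition}\label{maximal}
If $C_\ell$ satisfies one of {\bf(A1)}--{\bf(A4)}, then
\[
\E\max_{1\le k\le d}\ \frac{n_\ell}k\sum_{\bj\in\cH(k)}\big(\w\rho^{(\ell)}_\bj-\rho^{(\ell)}_\bj\big)^2\lesssim\Psi_n .
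\]
\end{proposition}

In the rest of this section $K=2$. The first theorem strengthens Theorem 1 of \cite{NP}.

\begin{theorem}\label{upper}
Under $H_0$, in each of the settings {\bf(A1)}--{\bf(A4)},
\[
\P(D>1)\lesssim \Psi_n/p_n .
\]
In particular, if $\Psi_n=o(p_n)$, then $\P(D=1)\to1$ uniformly over the copulas of the setting.
\end{theorem}

\begin{corollary}\label{chi}
Assume $H_0$, with a fixed copula satisfying $\sigma^2>0$ and one of {\bf(A1)}--{\bf(A4)}. If $\Psi_n=o(p_n)$, then $V_D/\w\sigma^2$ converges in law to $\chi^2_1$.
\end{corollary}

We now show that none of the four thresholds can be lowered. Let $C^*$ be the uniform distribution on the union of the two segments
\[
\{(z,z,\dots,z):0\le z\le1\}\quad\text{and}\quad\{(1-z,z,\dots,z):0\le z\le1\}.
\]
This is a copula, with $\sigma^2=9/5$. For $p=2$ it is the average of the two Fr\'echet bounds.

\begin{theorem}\label{lower}
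Let $C_1=C_2=C^*$ and $p_n\to\infty$.
\begin{enumerate}
\item[(i)] If $p_n=o(\psi_p(d\wedge n^{p/2}))$, then $\P(D>1)\to1$.
\item[(ii)] If $p_n=o(\psi_p(d\wedge n^{p/2})+d/n)$, then $\liminf\P(D>1)\ge4/9$.
\item[(iii)] If $p\ne3$, $d=o(n^{p/2})$ and $p_n=O(\psi_p(d))$, then $\liminf\P(D>1)>0$.
\end{enumerate}
\end{theorem}

By \eqref{event}, $V_D/\w\sigma^2\gtrsim p_n$ on $\{D>1\}$. In all three cases the statistic is therefore not tight, and the chi-square limit is false. In case (i), the probability of rejecting the true null tends to one at every nominal level.

For the Schwarz-type penalty used in \cite{NP}, the two theorems combine as follows.

\begin{corollary}\label{schwarz}
Let $p_n/\log n$ be bounded away from zero and infinity. Consider the property that $\P(D=1)\to1$ under $H_0$ for every copula.
\begin{enumerate}
\item[(i)] For $p=2$, it holds if and only if $d=o((\log n)^2)$.
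\item[(ii)] For $p=3$, it holds if $d\,(\log\log n/\log n)^3\to0$, and fails if this sequence is unbounded.
\item[(iii)] For $p\ge4$, it holds if and only if $d=o((\log n)^{p/(p-2)})$.
\end{enumerate}
\end{corollary}

The next result gives the sharpness of the thresholds in {\bf(A2)}--{\bf(A4)}. It also shows that for $p\ge4$ and $d\le n$ the worst order is already reached by an absolutely continuous copula in common use.

\begin{theorem}\label{clayton}
Assume $H_0$.
\begin{enumerate}
\item[(i)] Let $C$ be a Clayton copula with a fixed positive parameter, let $d\le n$, and let $p_n\to\infty$. If $p=2$ and $p_n=o(\log d)$, or if $p\ge3$ and $p_n=o(d^{1-2/p})$, then $\P(D>1)\to1$.
\item[(ii)] If $C$ is the independence copula and $p_n$ is bounded, then $\liminf\P(D>1)>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof of Theorem \ref{lower} explains the three cases in \eqref{psi}. At $C^*$, the average asymptotic variance of the coefficients of degree at most $m\asymp d^{1/p}$ has order $m\int_{1/m}^1t^{2-p}\,dt$, where $t^2$ measures the distance to a vertex of the cube. The interior dominates for $p=2$, and the vertices dominate for $p\ge4$. For $p=3$ all dyadic scales contribute equally.
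\end{remark}

\section{$K$-sample case}

List the $v(K)=K(K-1)/2$ pairs $\ell<\ell'$ lexicographically. Let $T_s$ be the sum of the selected statistics $V_D^{(\ell,\ell')}$ over the first $s$ pairs, each pair having its own $D$. With a second penalty $q_n>0$, the test of \cite{NP} uses
\[
s(n)=\min\argmax_{1\le s\le v(K)}(T_s-sq_n),\qquad V=T_{s(n)}/\w\sigma^2 .
\]
Theorem 3 of \cite{NP} assumes $d^{p+5}=o(q_n)$ in addition to \eqref{old}. In fact no relation between $q_n$ and $d$ is needed.

\begin{theorem}\label{Ksample}
Under $H_0$, in each of the settings {\bf(A1)}--{\bf(A4)},
\[
\P\big(s(n)>1\text{ or }D^{(\ell,\ell')}>1\text{ for some pair}\big)\lesssim\frac{\Psi_n}{p_n}+\frac1{q_n}.
\]
Suppose moreover that $C$ is fixed and $\sigma^2>0$. If $\Psi_n=o(p_n)$ and $q_n\to\infty$, then $V$ converges in law to $\chi_1^2$. If $K\ge3$ and $q_n$ is bounded, then $\liminf\P(s(n)>1)>0$.
\end{theorem}

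Since $T_{s(n)}\ge V_D^{(1,2)}$, the failures of the chi-square limit found in Section 3 occur for every $K$.

\section{Alternative hypotheses}

In this section the copulas may differ and may depend on $n$. We use the following assumption.
\begin{description}
\item[(B)] All the $C_\ell$ satisfy the same one of {\bf(A1)}--{\bf(A4)}, with fixed $B$ and $\nu$, and $\Psi_n=o(p_n)$.
\end{description}
For a given pair $\ell<\ell'$, put
\[
\delta_k=\sum_{\bj\in\cH(k)}\big(\rho_\bj^{(\ell)}-\rho_\bj^{(\ell')}\big)^2,
\qquad
\beta_n=\max_{2\le k\le d}\frac{N(\delta_k-\delta_1)}{(k-1)p_n}.
\]

\begin{proposition}\label{power}
Assume {\bf(B)}.
\begin{enumerate}
\item[(i)] $\P(D^{(\ell,\ell')}>1)$ tends to $0$ if $\limsup\beta_n<1$, and to $1$ if $\liminf\beta_n>1$.
\item[(ii)] If $\max_{k\le d}n\delta_k/(kp_n+q_n)\to\infty$, then $V\to\infty$ in probability.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{rate}
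Let all the copulas satisfy {\bf(A3)}, with densities $c_\ell$. Take $d=n$ and $p_n=q_n=\log n$. Suppose that, for some pair and some $\gamma>0$,
\[
\sum_\bj\|\bj\|_1^{2\gamma}\big(\rho_\bj^{(\ell)}-\rho_\bj^{(\ell')}\big)^2=O(1)
\quad\text{and}\quad
\Big(\frac n{\log n}\Big)^{\gamma/(2\gamma+p)}\|c_\ell-c_{\ell'}\|_2\to\infty .
\]
Then $V\to\infty$ in probability.
\end{corollary}

\begin{remark}
No polynomial rate is possible under \eqref{old} with this penalty. Take $K=2$, $c_1=1$ and $c_2(u)=1+\frac13(d+2)^{-\gamma-1}L_{d+1}(u_1)L_1(u_2)$. These copula densities satisfy the smoothness condition of Corollary \ref{rate}, and their distance exceeds a negative power of $\log n$. Yet $\delta_d=0$, so $V_D$ is bounded in probability by Propositions \ref{maximal} and \ref{power}(i).
\end{remark}

\section{Application to classical copula families}

The density bound in {\bf(A2)} is part of condition (9) of Omelka, Gijbels and Veraverbeke \cite{OGV}, who verify it for the bivariate Clayton, Gumbel, Gaussian and Student copulas. The Clayton case, which we need for sharpness, is immediate. With parameter $\vartheta>0$, the density is
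\begin{equation}\label{claydens}
c(u)=\prod_{i=0}^{p-1}(1+i\vartheta)\ \prod_{r=1}^pu_r^{-1-\vartheta}\ \Big(\sum_{r=1}^pu_r^{-\vartheta}-p+1\Big)^{-p-1/\vartheta}.
\end{equation}
For $p=2$ the last bracket is at least $(u_1u_2)^{-\vartheta/2}$, so $c(u)\le(1+\vartheta)(u_1u_2)^{-1/2}$.

A Gaussian copula with invertible correlation matrix $\Sigma$ has its density in $L^\nu$ exactly when $\nu\Sigma^{-1}-(\nu-1)I$ is positive definite. Hence {\bf(A3)} applies if the largest eigenvalue of $\Sigma$ is below $2$, which is always so for $p=2$. Frank copulas have bounded densities. Table \ref{tab} lists the resulting ranges.

\begin{table}[ht]
\centering
\caption{Numbers of coefficients allowed by Theorem \ref{upper} when $p_n=\log n$. In every row, condition \eqref{old} requires $d=o((\log n)^{1/(p+5)})$.}\label{tab}
\medskip
\begin{tabular}{ll}
\toprule
Copulas & Range of $d$\\
\midrule
All, $p=2$ & $o((\log n)^2)$\\
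All, $p=3$ & $o((\log n/\log\log n)^3)$\\
All, $p\ge4$ & $o((\log n)^{p/(p-2)})$\\
Bivariate Clayton, Gumbel, Student & $n^{o(1)}$\\
Gaussian with largest eigenvalue below $2$ & up to $n^{p/2}$\\
Bounded density & up to $n^p$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We have determined the order of the penalty needed by the smooth test for equality of copulas, over all copulas and over three smaller classes. With the Schwarz penalty, validity for every copula forces the number of coefficients to be polylogarithmic. The restriction disappears for densities in $L^\nu$, $\nu>2$.

Some questions are left open. For $p=3$ we do not decide the boundary case $p_n\asymp d^{1/3}\log d$. We do not claim that the ranges of $d$ in {\bf(A2)}--{\bf(A4)} are maximal, nor that the rate in Corollary \ref{rate} is minimax. Our constants are not explicit, so the results do not replace the finite-sample tuning of \cite{NP}.

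\appendix

\section{Proofs}\label{proofs}

When a single sample is involved, we drop the index $\ell$ and write $n$ for its size. This only affects constants. We denote by $C_n$ and $\w C_n$ the empirical measures of the $U_i$ and of the $\w U_i$, and by $U,U'$ independent vectors with law $C$. Almost surely, each margin of $\w C_n$ is the uniform law $\lambda_n$ on $\{1/n,\dots,1\}$. Note that $\lambda_n(I)\le|I|+1/n$ for every interval $I$.

\subsection*{Preliminaries}

Fix an integer $m\ge2$. For $u\in[0,1]$ let
\[
\theta(u)=\arccos(2u-1),\qquad\varphi(u)=\sqrt{u(1-u)}=\tfrac12\sin\theta(u),\qquad
\Delta(u)=\frac{\varphi(u)}m+\frac1{m^2}.
\]
The conditions $(a-1)\pi/m\le\theta(u)<a\pi/m$, for $1\le a\le m$, cut $[0,1]$ into intervals $I_a$, the point $0$ being added to $I_m$. We have
\begin{equation}\label{length}
|I_a|=\sin\frac{(2a-1)\pi}{2m}\,\sin\frac\pi{2m}\asymp\frac{a\wedge(m+1-a)}{m^2}\asymp\Delta(u)\qquad(u\in I_a).
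\end{equation}
A \emph{cell} $Q$ is a product of $p$ such intervals, and $Q_m(u)$ is the cell containing $u\in[0,1]^p$. Put
\[
\omega_m=\psi_p(m^p),\qquad W_m(u)=\prod_{r=1}^p\frac1{\varphi(u_r)+1/m},\qquad c_m(u)=\frac{C(Q_m(u))}{|Q_m(u)|}.
\]
Then $W_m$ increases with $m$, $\omega_{2m}\ge2\omega_m$, and $\omega_m\ge m^{p-2}$. From \eqref{length},
\begin{equation}\label{sums}
|Q_m(u)|^{-1}\asymp m^pW_m(u),\qquad
\sum_a|I_a|^{2-p}\lesssim m^{p-2}\omega_m,\qquad
\sum_a|I_a|^{-q}\lesssim m^{2q}\quad(2\le q\le p).
\end{equation}
If all the margins of a probability measure $\mu$ equal $\lambda$, then $\mu(\prod_rI_{a_r})\le\prod_r\lambda(I_{a_r})^{1/p}$. H\"older's inequality then gives
\begin{equation}\label{holder}
\sum_Q\frac{\mu(Q)^2}{|Q|}=\int\frac{\mu(Q_m(u))}{|Q_m(u)|}\,d\mu(u)\le\sum_a\frac{\lambda(I_a)^2}{|I_a|^p}.
\end{equation}
By \eqref{sums}, \eqref{holder} and H\"older's inequality again, every copula satisfies
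\begin{equation}\label{moments}
\E c_m(U)\lesssim m^{p-2}\omega_m,\qquad
\E W_m(U)\le\int_0^1(\varphi+1/m)^{-p}\lesssim
\begin{cases}\log m,&p=2,\\ m^{p-2},&p\ge3.\end{cases}
\end{equation}
In particular $\E W_m(U)\lesssim\omega_m$.

Let $\mathcal P_m$ be the set of polynomials $f$ of degree at most $m$ in each variable with $\|f\|_2\le1$. Put $\Phi_m=(L_\bj)_{\|\bj\|_\infty\le m}$ and $\cK_m(u,v)=\langle\Phi_m(u),\Phi_m(v)\rangle$. For a signed measure $\mu$, set
\[
\|\mu\|_{(m)}=\Big\|\int\Phi_m\,d\mu\Big\|=\sup_{f\in\mathcal P_m}\int f\,d\mu ,
\]
where $\|\cdot\|$ is the Euclidean norm. The next two lemmas are proved in Appendix \ref{legendre}.

\begin{lemma}\label{envelope}
Let $\kappa=2p+2$. For $f\in\mathcal P_m$ there are numbers $f_Q\ge0$ with $\sum_Qf_Q^2|Q|\lesssim1$ and the following property. For all $u\in Q$ and $v\in[0,1]^p$, with $\xi=\max_r|v_r-u_r|/\Delta(u_r)$,
\begin{align*}
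|f(u)|+\textstyle\sum_r\Delta(u_r)|\partial_rf(u)|&\lesssim f_Q,\\
|f(v)-f(u)|&\lesssim f_Q\,\xi(1+\xi)^\kappa,\\
|f(v)-f(u)-\langle\nabla f(u),v-u\rangle|&\lesssim f_Q\,\xi^2(1+\xi)^\kappa .
\end{align*}
\end{lemma}

\begin{lemma}\label{jackson}
Let $m\ge3p$ and $y\in[0,\pi]$. There is a univariate polynomial $J_y$ of degree at most $m/p-3$ such that, on $[0,1]$,
\[
0\le J_y(u)\lesssim(1+m|\theta(u)-y|)^{-6},\qquad J_y(u)\gtrsim1\ \text{ if }|\theta(u)-y|\le1/m,
\]
and $J_0(1)=1$. Moreover,
\begin{equation}\label{jint}
\int_0^1(1+m|\theta(u)-y|)^{-4}\,du\lesssim\frac{\sin y}m+\frac1{m^2}.
\end{equation}
\end{lemma}

Take the supremum over $f$ in the first inequality of Lemma \ref{envelope}, using the Cauchy--Schwarz inequality for integrals. For every positive measure $\mu$ and every $r$, this gives
\begin{equation}\label{sieve}
\|\mu\|_{(m)}^2\lesssim\sum_Q\frac{\mu(Q)^2}{|Q|},\qquad
\|\Phi_m(u)\|^2+\Delta(u_r)^2\|\partial_r\Phi_m(u)\|^2\lesssim m^pW_m(u).
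\end{equation}

We next control the displacement of the observations caused by ranking. Define
\[
\zeta_i=\max_r\frac{n|\w U_{i,r}-U_{i,r}|}{\sqrt n\,\varphi(U_{i,r})+1},\qquad
Z_i=(1+\zeta_i)^{\kappa+2},\qquad
R_m=\frac1n\sum_iZ_i^2\,\frac{C_n(Q_m(U_i))}{|Q_m(U_i)|}.
\]
The variables $Z_i$ do not depend on $m$. Given $U_i$, the variable $n\w U_{i,r}-1$ is binomial with parameters $n-1$ and $U_{i,r}$. Bernstein's inequality therefore gives $\E(Z_i^4\mid U_i)\lesssim1$. If $m\lesssim\sqrt n$, then
\begin{equation}\label{xi}
\max_r\frac{|\w U_{i,r}-U_{i,r}|}{\Delta(U_{i,r})}\lesssim\frac m{\sqrt n}\,\zeta_i .
\end{equation}
For $f\in\mathcal P_m$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{CS}
\Big(\frac1n\sum_iZ_if_{Q_m(U_i)}\Big)^2\le R_m\sum_Qf_Q^2|Q|\lesssim R_m .
\end{equation}
Given $U_i\in Q$, we have $nC_n(Q)=1+X$, with $X$ binomial with parameters $n-1$ and $C(Q)$. Since $e-1<2$, we have $\E(e^{X-2nC(Q)}\mid U_i)\le1$. Thus $Y_{i,m}=1+(X-2nC(Q))_+$ satisfies $\E(Y_{i,m}^2\mid U_i)\lesssim1$, and $nC_n(Q)\le2nC(Q)+Y_{i,m}$. It follows that
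\begin{equation}\label{R}
R_m\lesssim\frac1n\sum_iZ_i^2\Big\{c_m(U_i)+\frac{m^p}nW_m(U_i)Y_{i,m}\Big\},
\qquad\E(Z_i^2Y_{i,m}\mid U_i)\lesssim1 .
\end{equation}

\subsection*{Proof of Proposition \ref{maximal}}

In this proof, $m$ and $M$ range over $2,4,8,\dots$. Put $S_m=nm^{-p}\|\w C_n-C\|_{(m)}^2$.

\begin{lemma}\label{general}
For every copula and every $M\lesssim\sqrt n$,
\[
\E\max_{m\le M}S_m\lesssim\E W_M(U)+\E\max_{m\le M}m^{2-p}c_m(U)
+\Big(\sum_{m\le M}m^{-2p}\,\E\cK_m(U,U')^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $\w C_n-C=(\w C_n-C_n)+(C_n-C)$. The second inequality of Lemma \ref{envelope}, with \eqref{xi} and \eqref{CS}, gives $nm^{-p}\|\w C_n-C_n\|_{(m)}^2\lesssim m^{2-p}R_m$. By \eqref{R},
\[
\E\max_{m\le M}m^{2-p}R_m\lesssim\E\max_{m\le M}m^{2-p}c_m(U)+\E W_M(U)\sum_{m\le M}\frac{m^2}n,
\]
and the last sum is bounded.

With $\bar\Phi_m=\Phi_m-\E\Phi_m(U)$, we have
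\[
n\|C_n-C\|_{(m)}^2=\frac1n\sum_i\|\bar\Phi_m(U_i)\|^2+O_m,
\qquad O_m=\frac1n\sum_{i\ne i'}\langle\bar\Phi_m(U_i),\bar\Phi_m(U_{i'})\rangle .
\]
By \eqref{sieve}, $m^{-p}\|\bar\Phi_m(U_i)\|^2\lesssim W_M(U_i)+\E W_M(U)$ for all $m\le M$ at once. The kernel of $O_m$ is degenerate, and it is an orthogonal projection of $\cK_m$ in $L^2(C\otimes C)$. Hence $\E O_m^2\le2\E\cK_m(U,U')^2$. Finally, $\E\max_mm^{-p}|O_m|\le(\sum_mm^{-2p}\E O_m^2)^{1/2}$.
\end{proof}

For $k\ge1$, the least dyadic $m$ with $h(m)\ge k$ satisfies $m^p\asymp k$, and all indices in $\cH(k)$ have entries at most $m$. It therefore suffices to prove that $\E\max_{m\le M}S_m\lesssim\Psi_n$ when $M^p\asymp d$.

\medskip\noindent\emph{Setting} {\bf(A1)}.
By \eqref{sieve} and \eqref{moments}, $\E\cK_m(U,U')^2\le(\E\|\Phi_m(U)\|^2)^2\lesssim m^{2p}\omega_m^2$. In the second term of Lemma \ref{general}, bound the maximum by the sum and use \eqref{moments}. Since $\omega_m$ grows geometrically along dyadic $m$,
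\[
\E\max_{m\le M\wedge\sqrt n}S_m\lesssim\psi_p(d\wedge n^{p/2}).
\]
For $\sqrt n<m\le M$, apply \eqref{sieve}, \eqref{holder} and \eqref{sums} to $\w C_n$ and to $C$ separately. Almost surely,
\[
S_m\lesssim\frac n{m^p}\sum_a\frac{(|I_a|+1/n)^2}{|I_a|^p}\lesssim\frac{n\omega_m}{m^2}+\frac{m^p}n .
\]
Here $m^p/n\lesssim d/n$. For $p\ge4$, we have $n\omega_m/m^2=nm^{p-4}\le m^p/n$. For $p\le3$, we have $n\omega_m/m^2\lesssim\psi_p(n^{p/2})$, and $n^{p/2}\lesssim d$ because $\sqrt n<M$. Thus $S_m\lesssim\Psi_n$ for all these $m$.

\medskip\noindent\emph{Setting} {\bf(A2)}.
Here $M\lesssim\sqrt n$. Since $\int_{I_a}1/\varphi=\pi/m$, every cell has $C(Q)\le B\pi^2/m^2$. Hence $c_m\lesssim W_m\le m^2$. By \eqref{moments}, the first two terms in Lemma \ref{general} are $\lesssim\log M$.

Lemma \ref{envelope} gives $\int f^2dC\lesssim\sum_Qf_Q^2C(Q)\lesssim m^2$ for $f\in\mathcal P_m$. Taking $f=\cK_m(u,\cdot)/\|\Phi_m(u)\|$, we get
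\[
\E\cK_m(U,U')^2\lesssim m^2\,\E\|\Phi_m(U)\|^2\lesssim m^4\log m .
\]
There are $\log_2M$ values of $m$, so the third term is also $\lesssim\log M\lesssim\log d$.

\medskip\noindent\emph{Setting} {\bf(A3)}.
Again $M\lesssim\sqrt n$. The function $W(u)=\prod_r\varphi(u_r)^{-1}$ dominates every $W_m$ and belongs to $L^q$ for all $q<2$. Fix $\varepsilon>0$ with $\nu>2(1+\varepsilon)$. H\"older's inequality gives $\int cW\lesssim1$ and $\int c^{1+\varepsilon}W\lesssim1$. This bounds the first term in Lemma \ref{general}.

The dyadic partitions are nested, so $(c_m)$ is a martingale closed by $c$ under Lebesgue measure. By Doob's inequality, the second term is at most $\int c\,\sup_mc_m\le2\|c\|_2^2$.

For the third term, split according to whether $c(U)$ and $c(U')$ are both at most $m^{p/4}$. Using $\iint\cK_m^2\,du\,dv=(m+1)^p$ and \eqref{sieve},
\begin{align*}
\E\cK_m(U,U')^2&\lesssim m^{3p/2}+m^{2p}\,\E W(U)\ \E\big[W(U)\,\I\{c(U)>m^{p/4}\}\big]\\
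&\lesssim m^{2p}\big(m^{-p/2}+m^{-p\varepsilon/4}\big).
\end{align*}
The last bracket is summable over dyadic $m$.

\medskip\noindent\emph{Setting} {\bf(A4)}.
The values $m\le\sqrt n$ are covered by the previous case. Let $\sqrt n<m\le M$, where now $M\lesssim n$. We claim that, for all points $x,y$ of the rank grid,
\begin{equation}\label{grid}
\P(\w U_1=x,\ \w U_2=y)\lesssim n^{-2p},\qquad\text{and hence}\qquad\P(\w U_1=x)\lesssim n^{-p}.
\end{equation}
Indeed, $U_{3,r},\dots,U_{n,r}$ cut $[0,1]$ into $n-1$ spacings, each with law Beta$(1,n-2)$. A prescribed rank confines $U_{1,r}$, or $U_{2,r}$, to at most two prescribed spacings. Given $U_3,\dots,U_n$, the first probability is thus at most $B^2$ times a product of $2p$ lengths. Each length has $L^{2p}(\P)$ norm $\lesssim1/n$, so H\"older's inequality proves \eqref{grid}.

By \eqref{sieve} and $\|C\|_{(m)}\le\|c\|_2$,
\[
S_m\lesssim\frac1n\sum_iW_M(\w U_i)+\frac n{m^p}(1+O'_m),\qquad
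O'_m=\frac1{n^2}\sum_{i\ne i'}\sum_Q\frac{\I\{\w U_i,\w U_{i'}\in Q\}}{|Q|}.
\]
Let $b=\int(\varphi+1/M)^{-1}d\lambda_n$. Then $b\le n^{-1}\sum_{i<n}\varphi(i/n)^{-1}+M/n\lesssim1$. By \eqref{grid}, $\E W_M(\w U_1)\lesssim b^p\lesssim1$ and
\[
\E O'_m\lesssim\Big(\sum_a\frac{\lambda_n(I_a)^2}{|I_a|}\Big)^p
\le\Big(1+\frac1n\sum_a\frac{\lambda_n(I_a)}{|I_a|}\Big)^p\lesssim\Big(1+\frac{mb}n\Big)^p\lesssim1 .
\]
The sum of $n/m^p$ over dyadic $m>\sqrt n$ is bounded, which completes the proof.\qed

\subsection*{Proof of Theorem \ref{upper}}

For a pair $\ell<\ell'$, let
\begin{equation}\label{noise}
\mathcal E_n=\max_{k\le d}\frac Nk\sum_{\bj\in\cH(k)}
\big\{(\w\rho_\bj^{(\ell)}-\rho_\bj^{(\ell)})-(\w\rho_\bj^{(\ell')}-\rho_\bj^{(\ell')})\big\}^2 .
\end{equation}
Since $N\le n_\ell\wedge n_{\ell'}$, Proposition \ref{maximal} gives $\E\,\mathcal E_n\lesssim\Psi_n$. Under $H_0$ we have $\mathcal E_n=\max_kV_k/k$. By \eqref{event}, $D>1$ then implies $\mathcal E_n>p_n/2$, and Markov's inequality concludes.\qed

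\medskip
Setting {\bf(A1)} with $d=2$ also shows that
\begin{equation}\label{V1}
\E V_1\lesssim1\quad\text{under }H_0,\text{ for every copula.}
\end{equation}

\subsection*{Proof of Corollary \ref{chi}}

We linearize the coefficients, allowing the degree to grow in view of Theorem \ref{lower}. For an integer $m\ge2$, let $\rho$, $\w\rho$ and $\Xi$ be the vectors with entries $\rho_\bj$, $\w\rho_\bj$ and $\Xi_{L_\bj}$, for $\bj\in\cH(h(m))$. Note that $\E\,\Xi(U)=0$. Put $\Gamma_m=m^{p+2}\omega_m$.

\begin{lemma}\label{linear}
For every copula and $2\le m\le\sqrt n$,
\[
\sup_v\|\Xi(v)\|^2\lesssim\Gamma_m,\qquad
\E\Big\|\w\rho-\rho-\frac1n\sum_i\Xi(U_i)\Big\|^2\lesssim\frac{\Gamma_m}{n^2}.
\]
\end{lemma}

\begin{proof}
We may enlarge the index set to $\|\bj\|_\infty\le m$, since this increases both norms. Let
\[
g(u,v)=\sum_r\partial_r\Phi_m(u)\,(\I\{v_r\le u_r\}-u_r),\qquad\bar g(v)=\E g(U,v),
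\]
so that $\Xi=\Phi_m-\rho+\bar g$. By \eqref{sieve}, $\|\Phi_m\|^2\lesssim m^{2p}\le\Gamma_m$. By \eqref{sieve} and H\"older's inequality,
\[
\|\bar g(v)\|\lesssim\sum_r\E\Big[\Delta(U_r)^{-1}\prod_{r'}\Delta(U_{r'})^{-1/2}\Big]
\lesssim\int_0^1\Delta^{-1-p/2}\asymp\sum_a|I_a|^{-p/2},
\]
where $U_r$ here denotes the $r$th coordinate of $U$. The square of the last sum is at most $\sum_a|I_a|^{2-p}\sum_a|I_a|^{-2}\lesssim\Gamma_m$. This proves the first bound.

For the second, we have
\[
\w U_{i,r}-U_{i,r}=\frac{1-U_{i,r}}n+\frac1n\sum_{i'\ne i}(\I\{U_{i',r}\le U_{i,r}\}-U_{i,r}).
\]
A first-order expansion of $\Phi_m(\w U_i)$ at $U_i$ therefore gives
\[
\w\rho=\frac1n\sum_i\Phi_m(U_i)+\frac1{n^2}\sum_{i\ne i'}g(U_i,U_{i'})+\mathbf r_n ,
\]
where $\mathbf r_n$ collects the Taylor remainders and the terms coming from $(1-U_{i,r})/n$. Apply the first and third inequalities of Lemma \ref{envelope}, together with $1/\Delta\le m^2$, \eqref{xi} and \eqref{CS}. This gives $\|\mathbf r_n\|^2\lesssim(m^2/n)^2R_m$. By \eqref{R} and \eqref{moments}, $\E R_m\lesssim m^{p-2}\omega_m$. Hence $\E\|\mathbf r_n\|^2\lesssim\Gamma_m/n^2$.

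It remains to bound
\[
\frac1{n^2}\sum_{i\ne i'}g(U_i,U_{i'})-\frac1n\sum_i\bar g(U_i)
=\frac1{n^2}\sum_{i\ne i'}\{g(U_i,U_{i'})-\bar g(U_{i'})\}-\frac1{n^2}\sum_i\bar g(U_i).
\]
The kernel in braces is centred in each argument, and $\bar g(U)$ is centred. The mean square of this expression is thus $\lesssim n^{-2}\E\|g(U,U')\|^2$. Finally, $\varphi\le m\Delta$ and \eqref{sieve} give
\[
\E\|g(U,U')\|^2\lesssim\sum_r\int\varphi(u_r)^2\|\partial_r\Phi_m(u)\|^2\,dC(u)\lesssim m^{p+2}\,\E W_m(U)\lesssim\Gamma_m.\qedhere
\]
\end{proof}

Under $H_0$, pool the two samples into iid vectors $U_1,\dots,U_{n_1+n_2}$. Give weight $w_i=\sqrt N/n_1$ to the first sample and $w_i=-\sqrt N/n_2$ to the second. Then $\sum_iw_i^2=1$ and $|w_i|\le n^{-1/2}$. By Lemma \ref{linear},
\begin{equation}\label{twolin}
\E\Big\|\sqrt N(\w\rho^{(1)}-\w\rho^{(2)})-\sum_iw_i\,\Xi(U_i)\Big\|^2\lesssim\frac{\Gamma_m}n .
\end{equation}
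With $m=2$, the central limit theorem shows that $V_1$ converges in law to $\sigma^2\chi_1^2$.

To see that $\w\sigma_\ell^2\to\sigma^2$, evaluate \eqref{infl} at $\w U_i$, with $\w C_n$ in place of $C$ and $f(u)=L_1(u_1)L_1(u_2)$. The indicators $\I\{\w U_{i,r}\le\w U_{i',r}\}$ equal $\I\{U_{i,r}\le U_{i',r}\}$. The other factors are Lipschitz, and $\max_i\|\w U_i-U_i\|\to0$ in probability. Moreover, the functions $u\mapsto\partial_rf(u)(\I\{t\le u_r\}-u_r)$, $t\in[0,1]$, form a Glivenko--Cantelli class. The value obtained is therefore $\Xi_f(U_i)+o_\P(1)$, uniformly in $i$. The law of large numbers and Slutsky's lemma finish the proof.\qed

\subsection*{Proof of Theorem \ref{lower}}

If $D=1$ and $V_1\le p_n$, then $V_k\le kp_n$ for all $k\le d$. When $p_n\to\infty$, \eqref{V1} thus gives
\begin{equation}\label{reduce}
\P(D>1)\ge\P(V_k>kp_n)-o(1)\qquad\text{for any }k=k(n)\le d .
\end{equation}
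Put $\tau_m=\E\|\Xi(U)\|^2$. We first reduce the problem to a lower bound on $\tau_m$.

\begin{lemma}\label{criterion}
Assume $H_0$ and $p_n\to\infty$. Let $m=m(n)$ satisfy $2\le m\le\sqrt n$ and $h(m)\le d$. If $\Gamma_m=o(n\tau_m)$ and $m^pp_n=o(\tau_m)$, then $\P(D>1)\to1$.
\end{lemma}

\begin{proof}
Let $k=h(m)$ and fix $x>0$. Along any line, the first three derivatives of $z\mapsto e^{-x\|z\|^2}$ are bounded in terms of $x$ alone. Let $G$ be a centred Gaussian vector with the covariance matrix of $\Xi(U)$. Following Lindeberg's method, replace the $\Xi(U_i)$ in $\tau_m^{-1/2}\sum_iw_i\Xi(U_i)$ one at a time by independent copies of $G$. The expectation of the function changes by at most a constant, depending on $x$, times
\[
\tau_m^{-3/2}\sum_i|w_i|^3\big(\E\|\Xi(U)\|^3+\E\|G\|^3\big)\lesssim\Big(\frac{\Gamma_m}{n\tau_m}\Big)^{1/2}+n^{-1/2}\to0 .
\]
Let $\pi_1,\dots,\pi_k$ be the eigenvalues of the covariance matrix of $\tau_m^{-1/2}G$. They sum to one. Using \eqref{twolin}, we obtain
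\[
\E e^{-xV_k/\tau_m}=\prod_i(1+2x\pi_i)^{-1/2}+o(1)\le(1+2x)^{-1/2}+o(1).
\]
Since $kp_n/\tau_m\to0$, Markov's inequality gives $\limsup\P(V_k\le kp_n)\le(1+2x)^{-1/2}$. Let $x\to\infty$ and apply \eqref{reduce}.
\end{proof}

\begin{lemma}\label{trace}
For $C=C^*$ and $m$ large, $\tau_m\gtrsim m^p\omega_m$. If $p\ne3$, there is also a unit vector $\mathbf e$ with $\E\langle\mathbf e,\Xi(U)\rangle^2\gtrsim m^p\omega_m$.
\end{lemma}

\begin{proof}
The map $f\mapsto\Xi_f$ is linear. Integration by parts shows that it vanishes when $f$ depends on at most one variable. Hence, for $f$ of total degree at most $m$, we have $\Xi_f=\langle\mathbf e_f,\Xi\rangle$ with $\|\mathbf e_f\|\le\|f\|_2$.

Fix $t\in[1/m,1/3]$. Put $\eta=t/m$ and $x_r=2u_r-1$, and define
\[
F(u)=\int_{2t}^{3t}\prod_{r=1}^pJ_y(u_r)\,dy,\qquad f(u)=(x_1-x_2)(x_1+x_2)^2F(u).
\]
The total degree of $f$ is at most $m-3p+3\le m$.

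We first bound $\|f\|_2$. For $y\in[2t,3t]$ write $z_r=1+m|\theta(u_r)-y|$. Since $t\ge1/m$,
\[
|x_r-\cos y|\le|\theta(u_r)-y|\,\big(y+|\theta(u_r)-y|\big)\lesssim\eta z_r^2 .
\]
Thus $|f(u)|\lesssim\eta\int_{2t}^{3t}\prod_rz_r^{-4}\,dy$. This integral is $\lesssim1/m$, so $f(u)^2\lesssim\eta^2m^{-1}\int_{2t}^{3t}\prod_rz_r^{-4}\,dy$. Integrating in $u$ with \eqref{jint} gives
\[
\|f\|_2^2\lesssim\eta^2m^{-1}t\,\eta^p=\eta^{p+3}.
\]

We now compute $\Xi_f$. The polynomial $f$ vanishes on the support of $C^*$, and its gradient vanishes on the second segment. On the first segment, $\partial_1f=-\partial_2f=8x_1^2F$ and the other partial derivatives are zero. At $v=(1-z,z,\dots,z)$ with $z\ge1/2$, formula \eqref{infl} therefore reads
\[
\Xi_f(v)=4\int_{1-z}^z(2s-1)^2F(s,\dots,s)\,ds .
\]
The integrand is nonnegative. If $\theta(z)\le t$, the range of integration contains $\{s:2t\le\theta(s)\le3t\}$, an interval of length $\gtrsim t^2$. On this interval $2s-1\ge\cos1$, and $F(s,\dots,s)\gtrsim1/m$ by Lemma \ref{jackson}. Hence $\Xi_f(v)\gtrsim t\eta$, and
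\begin{equation}\label{point}
\|\Xi(v)\|^2\ge\frac{\langle\mathbf e_f,\Xi(v)\rangle^2}{\|\mathbf e_f\|^2}\gtrsim t^2\eta^{-p-1}=m^{p+1}t^{1-p}
\qquad\text{whenever }\theta(z)\le t .
\end{equation}
On the second segment, the variable $\theta(z)$ carries the measure $\frac14\sin t\,dt$. Choosing $t=\theta(z)$ in \eqref{point} and integrating,
\[
\tau_m\gtrsim m^{p+1}\int_{1/m}^{1/3}t^{2-p}\,dt\asymp m^p\omega_m .
\]
If instead $t$ is kept fixed and $\mathbf e=\mathbf e_f/\|\mathbf e_f\|$, then \eqref{point} gives $\E\langle\mathbf e,\Xi(U)\rangle^2\gtrsim m^{p+1}t^{3-p}$. Take $t=1/3$ for $p=2$, and $t=1/m$ for $p\ge4$.
\end{proof}

\noindent\emph{Proof of (i).}
Let $m_0$ be the largest integer with $h(m_0)\le d$ and $m_0\le\sqrt n$. Then $\omega_{m_0}\asymp\psi_p(d\wedge n^{p/2})$, so $p_n=o(\omega_{m_0})$. Let $m$ be the least integer with $\omega_m\ge(p_n\omega_{m_0})^{1/2}$. Then $m\to\infty$, $p_n=o(\omega_m)$ and $m=o(m_0)$. By Lemma \ref{trace},
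\[
\frac{\Gamma_m}{n\tau_m}\lesssim\frac{m^2}n\to0,\qquad\frac{m^pp_n}{\tau_m}\lesssim\frac{p_n}{\omega_m}\to0,
\]
and Lemma \ref{criterion} applies.

\medskip\noindent\emph{Proof of (ii).}
Passing to subsequences and using (i), we may assume that $\psi_p(d\wedge n^{p/2})=o(d/n)$, and so $p_n=o(d/n)$. Since $\psi_p(x)\gtrsim x^{1-2/p}\ge x/n$ for $x\le n^{p/2}$, this forces $d/n^{p/2}\to\infty$. Let $m$ be the largest integer with $k=h(m)\le d$. Then $m^p\asymp d$ and $m^2/n\to\infty$.

Take $f(u)=\prod_rJ_0(u_r)$. By Lemma \ref{jackson}, $\|f\|_2^2\lesssim m^{-2p}$ and $\bar J=\int_0^1J_0\lesssim m^{-2}$. The projection of $f$ on the span of the $L_\bj$, $\bj\in\cH(k)$, is
\[
f_0=f-\bar J^{\,p-1}\sum_rJ_0(u_r)+(p-1)\bar J^{\,p}=f+o(1/n),
\]
uniformly on the cube.

Let $E_\ell$ be the event that some $\w U_i^{(\ell)}$ equals $(1,\dots,1)$. Every other rank vector has a coordinate $1-j/n_\ell$ with $j\ge1$, at which $J_0\lesssim(m^2j/n)^{-3}$. Each such value occurs once in each coordinate. Consequently, with a deterministic error bound,
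\[
\sum_if_0(\w U_i^{(\ell)})=\I_{E_\ell}+o(1).
\]
If exactly one of $E_1,E_2$ occurs, the Cauchy--Schwarz inequality gives, for large $n$,
\[
V_k\ge\frac N{\|f_0\|_2^2}\Big(\frac1{n_1}\sum_if_0(\w U_i^{(1)})-\frac1{n_2}\sum_if_0(\w U_i^{(2)})\Big)^2\gtrsim\frac{m^{2p}}n\asymp\frac{kd}n ,
\]
and so $V_k>kp_n$.

The support of $C^*$ consists of four arms issuing from the centre of the cube. The arm of an observation is uniform and independent of its distance from the centre. Consider the three arms ending at $(1,\dots,1)$, $(0,1,\dots,1)$ and $(1,0,\dots,0)$. With probability tending to one, the first contains an observation of sample $\ell$. In that case, $E_\ell$ occurs exactly when, among the observations of this sample on the three arms, the farthest from the centre lies on the first. Hence $\P(E_\ell)\to1/3$. Exactly one of $E_1,E_2$ occurs with probability tending to $4/9$, and \eqref{reduce} concludes.

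\medskip\noindent\emph{Proof of (iii).}
Let $m$ be the largest integer with $k=h(m)\le d$. Then $m\to\infty$ and $m^2/n\to0$. Take $\mathbf e$ from Lemma \ref{trace} and put $\tau'_m=\E\langle\mathbf e,\Xi(U)\rangle^2$. We have $\Gamma_m=o(n\tau'_m)$ and $kp_n=O(\tau'_m)$. The independent variables $w_i\langle\mathbf e,\Xi(U_i)\rangle/\sqrt{\tau'_m}$ are uniformly $o(1)$, and their variances sum to one. By \eqref{twolin} and the central limit theorem,
\[
N\langle\mathbf e,\w\rho^{(1)}-\w\rho^{(2)}\rangle^2/\tau'_m
\]
converges in law to $\chi^2_1$. This variable is at most $V_k/\tau'_m$. Thus $\liminf\P(V_k>kp_n)>0$, and \eqref{reduce} applies.\qed

\subsection*{Proof of Corollary \ref{schwarz}}

The three sufficient conditions are equivalent to $\psi_p(d)=o(\log n)$. They imply $d/n\to0$, so Theorem \ref{upper} applies in setting {\bf(A1)}.

For the converse statements, \eqref{event} shows that $\{D>1\}$ increases with $d$. We may thus replace $d$ by $d\wedge\lfloor\sqrt n\rfloor$. If $p\ne3$ and the condition fails, then $p_n=O(\psi_p(d))$ along a subsequence, and Theorem \ref{lower}(iii) applies. If $p=3$ and the stated sequence is unbounded, then $p_n=o(\psi_3(d))$ along a subsequence, and Theorem \ref{lower}(i) applies.\qed

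\subsection*{Proof of Theorem \ref{clayton}}

(i) Constants may now depend on the Clayton parameter. By \eqref{claydens}, $c\gtrsim t^{1-p}$ on $[t,2t]^p$ for $0<t\le1/4$. By \eqref{infl}, $\Xi_{L_\bj}-L_\bj$ is a sum of functions of one variable. It is annihilated by the orthogonal projection of $L^2([t,2t]^p)$ that centres in every variable. Therefore
\[
\int_{[t,2t]^p}\Xi_{L_\bj}^2\,du\ge\prod_rb_{j_r}(t),\qquad
b_j(t)=\int_t^{2t}L_j^2-\frac1t\Big(\int_t^{2t}L_j\Big)^2 .
\]
Lemma \ref{jackson} with $y=\theta(u)$ gives $\sum_{j\le m/p}L_j(u)^2\ge J_y(u)^2/\|J_y\|_2^2\gtrsim1/\Delta(u)$. Bessel's inequality gives $\sum_jt^{-1}(\int_t^{2t}L_j)^2\le1$, and $b_0(t)=0$. Hence there is a constant $A$ such that
\[
\sum_{1\le j\le m/p}b_j(t)\gtrsim m\sqrt t\qquad\text{for }A/m^2\le t\le1/4 .
\]
Indices with all entries in $[1,m/p]$ belong to $\cH(h(m))$. Sum over these indices and over the dyadic $t$ in this range, whose cubes have disjoint interiors. For large $m$,
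\[
\tau_m\gtrsim m^p\sum_tt^{1-p/2}\gtrsim
\begin{cases}m^2\log m,&p=2,\\ m^{2p-2},&p\ge3.\end{cases}
\]
Let $m$ be the largest integer with $h(m)\le d$ and $m\le n^{1/3}$. The hypotheses imply $m\to\infty$. Since $d\le n$, we have $\log m\asymp\log d$ for $p=2$, and $m^p\asymp d$ for $p\ge3$. Thus $m^pp_n=o(\tau_m)$. The ratio $\Gamma_m/\tau_m$ is $\lesssim m^3/\log m$ for $p=2$ and $\lesssim m^2\log m$ for $p\ge3$. It is therefore $o(n)$, and Lemma \ref{criterion} applies.

(ii) At the independence copula, $\Xi_{L_\bj}=L_\bj$ whenever $\bj$ has at least two nonzero entries. By \eqref{twolin} with $m=3$, $V_2-V_1$ converges in law to $\chi_1^2$. By \eqref{event}, $\P(D>1)\ge\P(V_2-V_1>p_n)$, and the claim follows.\qed

\subsection*{Proof of Theorem \ref{Ksample}}

If every $D^{(\ell,\ell')}$ equals $1$ and $s(n)>1$, then $V_1^{(\ell,\ell')}>q_n$ for some pair. The inequality follows from Theorem \ref{upper}, \eqref{V1} and a union bound. When its right-hand side tends to zero, $V=V_D^{(1,2)}/\w\sigma^2$ with probability tending to one, and Corollary \ref{chi} gives the limit.

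For $K\ge3$ we have $T_2-T_1\ge V_1^{(1,3)}$, so $\P(s(n)>1)\ge\P(V_1^{(1,3)}>q_n)$. The last claim follows because $V_1^{(1,3)}$ converges in law to $\sigma^2\chi_1^2$.\qed

\subsection*{Proof of Proposition \ref{power}}

Under {\bf(B)}, $p_n\to\infty$ and the variable in \eqref{noise} satisfies $\mathcal E_n=o_\P(p_n)$.

(i) Let $\w\beta_n=\max_{2\le k\le d}(V_k-V_1)/((k-1)p_n)$, so that $\{D>1\}=\{\w\beta_n>1\}$. The triangle inequality gives $|\w\beta_n^{1/2}-\beta_n^{1/2}|\le(2\mathcal E_n/p_n)^{1/2}=o_\P(1)$.

(ii) By the definitions of the two rules, for every $k\le d$,
\[
T_{s(n)}\ge V_k^{(\ell,\ell')}-kp_n-v(K)q_n\ge\tfrac12N\delta_k-k\mathcal E_n-kp_n-v(K)q_n .
\]
Take the $k$ that attains the maximum in the hypothesis. Since $N\ge n/2$, the right-hand side tends to infinity in probability, while $\w\sigma^2$ is bounded.\qed

\subsection*{Proof of Corollary \ref{rate}}

Let $m=\lceil(n/\log n)^{1/(2\gamma+p)}\rceil$ and $k=h(m)$. Then $k\le n$ for large $n$, and $(kp_n+q_n)/n\asymp m^{-2\gamma}$. Coefficients whose index has at most one nonzero entry are the same for all copulas. Parseval's identity thus gives $\delta_k\ge\|c_\ell-c_{\ell'}\|_2^2-O(m^{-2\gamma})$, and Proposition \ref{power}(ii) applies.\qed

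\section{Paired case}\label{paired}

Suppose that $n_1=\dots=n_K=n$ and that the $K$-tuples of observations are iid, with arbitrary dependence inside each tuple. As in \cite{NP}, replace $N$ by $n$. Proposition \ref{maximal} concerns one sample, and the bound on \eqref{noise} does not use independence between samples. Theorem \ref{upper}, the inequality of Theorem \ref{Ksample}, Proposition \ref{power} and Corollary \ref{rate} therefore remain valid.

For the limit laws, let $\sigma^2$ be the variance of $\Xi_f(U_1^{(1)})-\Xi_f(U_1^{(2)})$, with $f(u)=L_1(u_1)L_1(u_2)$. Let $\w\sigma^2$ be the empirical variance of the corresponding plug-in differences. If $\sigma^2>0$, the proof of Corollary \ref{chi} applies to these iid differences and gives both chi-square limits. Independent samples of equal size are a special case of pairing, so the thresholds are again of optimal order.

\section{Legendre polynomials}\label{legendre}

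We use two classical identities. For fixed $l$, the functions $\varphi^lL_j^{(l)}$, $j\ge l$, are orthogonal on $[0,1]$, with squared norms $(j+l)!/(j-l)!$. Also $\|L_j'\|_2^2=2j(j+1)(2j+1)$.

Let $g$ be a univariate polynomial of degree at most $m$, and let $l\le3$. The first identity gives $\|\varphi^lg^{(l)}\|_2\lesssim m^l\|g\|_2$. The second, with the Cauchy--Schwarz inequality, gives $\|g'\|_2\lesssim m^2\|g\|_2$, and hence $\|g^{(l)}\|_2\lesssim m^{2l}\|g\|_2$. Together they yield
\begin{equation}\label{bern}
\|\Delta^lg^{(l)}\|_2\lesssim\|g\|_2\qquad(0\le l\le3).
\end{equation}

\subsection*{Proof of Lemma \ref{envelope}}

For a smooth function $g$ on an interval $I$,
\begin{equation}\label{gall}
|I|\sup_Ig^2\le2\int_Ig^2+2|I|^2\int_I(g')^2 .
\end{equation}
For $b\in\{1,\dots,m\}^p$, write $Q^b=\prod_rI_{b_r}$ and
\[
x_b=|Q^b|^{1/2}\sum_{\|\alpha\|_1\le2}\ \prod_r|I_{b_r}|^{\alpha_r}\ \sup_{Q^b}|\partial^\alpha f| .
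\]
Apply \eqref{gall} in each variable, then \eqref{length}, then \eqref{bern} in each variable. This gives
\[
\sum_bx_b^2\lesssim\sum_{\|\alpha\|_\infty\le3}\int\prod_r\Delta(u_r)^{2\alpha_r}\,(\partial^\alpha f(u))^2\,du\lesssim1 .
\]
Define $f_{Q^a}=|Q^a|^{-1/2}\max_bx_b(1+\|a-b\|_\infty)^{-p}$. Since $\sum_{a\in\mathbb Z^p}(1+\|a\|_\infty)^{-2p}<\infty$, we have $\sum_Qf_Q^2|Q|\lesssim1$.

Let $u\in Q^a$ and $w\in Q^b$. By \eqref{length}, $|I_{a_r}|/|I_{b_r}|\lesssim1+|a_r-b_r|$. Hence, for $\|\alpha\|_1\le2$,
\begin{equation}\label{peetre}
\prod_r\Delta(u_r)^{\alpha_r}\,|\partial^\alpha f(w)|\lesssim f_{Q^a}\,(1+\|a-b\|_\infty)^{3p/2+2}.
\end{equation}
Taking $w=u$ gives the first inequality of the lemma.

Now let $w$ lie on the segment from $u$ to $v$. By \eqref{length}, $|I_j|$ is a concave function of $j$. The intervals strictly between $I_{a_r}$ and $I_{b_r}$ thus have average length at least $|I_{a_r}|/2$, and
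\[
\xi\,\Delta(u_r)\ge|w_r-u_r|\ge\tfrac12(|a_r-b_r|-1)\,|I_{a_r}| .
\]
It follows that $1+\|a-b\|_\infty\lesssim1+\xi$. Since $3p/2+2\le\kappa$, Taylor's formula and \eqref{peetre} give the other two inequalities.\qed

\subsection*{Proof of Lemma \ref{jackson}}

Let $l=\lfloor m/(3p)\rfloor$, so that $l\asymp m$. The Jackson kernel
\[
J(t)=\Big(\frac{\sin(lt/2)}{l\sin(t/2)}\Big)^6
\]
is an even trigonometric polynomial of degree $3(l-1)$, with $J(0)=1$. It satisfies $J(t)\ge(2/\pi)^6$ for $|t|\le1/l$, and $0\le J(t)\lesssim(1+l\operatorname{dist}(t,2\pi\mathbb Z))^{-6}$. Set
\[
J_y(u)=\tfrac12\{J(\theta(u)-y)+J(\theta(u)+y)\}.
\]
This is an even trigonometric polynomial in $\theta(u)$, hence a polynomial in $u$ of degree at most $3(l-1)\le m/p-3$. Its stated properties follow because $\operatorname{dist}(\theta+y,2\pi\mathbb Z)\ge|\theta-y|$ for $\theta,y\in[0,\pi]$.

For \eqref{jint}, change variables with $|du|=\frac12\sin\theta\,d\theta$ and use $\sin\theta\le(\sin y+1/m)(1+m|\theta-y|)$.\qed

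\end{document}
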